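# Largest Displacement Is an Optimal Statistic for Distance Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The best step size for a coordinate or layer is proportional to its distance from a solution. Several optimizers replace this unknown distance by the largest displacement observed so far, but this replacement has lacked a guarantee in terms of the true coordinatewise distances. We show that it is optimal. Suppose the squared gradient norms sum to at most a known $V$, and let $\psi$ be convex and nondecreasing. Some online algorithm has regret at most $\sqrt V(\psi(d)+O(1))$ at every distance $d$ **if and only if** $\int_0^\infty e^{-\psi'}<\infty$. In that case gradient descent attains this regret with a step size that depends only on the largest displacement. For bounded gradients, the same integral test governs all step-size rules and separates them from coin betting. We deduce a high-probability, distance-adaptive bound for the last iterate of coordinatewise or layerwise SGD. When the gradient scales are unknown, every layerwise step-size rule loses a factor of order $\sqrt T$, even on a deterministic convex problem. Decaying both the weights and the stored displacement reduces this loss to a logarithm.

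## 1 Introduction

Suppose block $i$ of a parameter vector starts at distance $d_i$ from a solution, and its squared gradient norms sum to $A_{T,i}$. Gradient descent with step sizes $d_i/\sqrt{A_{T,i}}$ has regret at most $\sum_i d_i\sqrt{A_{T,i}}$. AdaGrad estimates the denominator from past gradients (Duchi et al., 2011). DoG and its layerwise variant estimate the numerator by the largest displacement from initialization (Ivgi et al., 2023). DA-AdaGrad applies this idea to each coordinate (Anonymous, 2027).

It has been unclear whether displacement can play this role block by block. The analysis of DoG uses the inequality $\langle\nabla f(w),w-w^\star\rangle\ge0$, which can fail on an individual block. The regret bound for DA-AdaGrad involves the radii of the trajectory, and its comparison with AdaGrad holds that trajectory fixed. Neither analysis bounds the error of a blockwise method by the distances $d_i$. Neither says whether another statistic would do better.

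We answer both questions. Given bounds on the $A_{T,i}$, we characterize the dependence on distance that an online algorithm can guarantee. Every achievable dependence is attained by gradient descent with a step size determined by the largest displacement.

Our contributions are as follows.

- **An exact characterization.** A regret profile is achievable exactly when one integral is finite, and a displacement rule then achieves it (Theorems 5.1 and 5.2). In particular, the optimal regret grows as $\sqrt V d\,(\log d+(1+o(1))\log\log d)$.
- **The limit of step-size tuning.** Under bounded gradients, general algorithms pay only $\sqrt{\log d}$. In dimension at least two, no step-size rule can do so, and displacement rules remain optimal among step-size rules (Theorem 5.2).
- **Guarantees for the factors used in practice.** With a fixed gradient normalizer, the DoG and DA-AdaGrad factors adapt to every $d_i$. With linear annealing, the guarantee holds for the last iterate of SGD with high probability (Corollaries 5.4 and 5.5).
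- **The role of weight decay.** Without bounds on the $A_{T,i}$, no layerwise step-size rule approaches $\sum_i d_i\sqrt{A_{T,i}}$ (Theorem 5.6). A displacement rule with decay does, using either AdaGrad or moving-average second moments (Theorem 5.7).

## 2 Related Work

Carmon & Hinder (2022) tune SGD by a bisection based on the largest displacement, and DoG turns their test into a schedule (Ivgi et al., 2023). The DoG guarantee concerns one global step size and a weighted average of iterates in stochastic optimization. It needs only local gradient bounds, whereas we assume global ones. D-Adaptation and Prodigy also estimate one global distance (Defazio & Mishchenko, 2023; Mishchenko & Defazio, 2024). Barros et al. (2026) note that the theory behind these methods has no obvious coordinatewise analogue. To our knowledge, no displacement step size was previously known to adapt to the comparator against adversarial gradients.

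Other online algorithms do adapt to the comparator. Given $V$, Streeter & McMahan (2012) obtain regret of order $\sqrt V d\log d$ by restarting gradient descent whenever a reward target is met. For unit gradients, potential and coin-betting methods obtain order $d\sqrt{T\log d}$ (McMahan & Orabona, 2014; Orabona & Pál, 2016). They have coordinatewise and gradient-adaptive versions (Orabona & Tommasi, 2017; Cutkosky & Orabona, 2018; Zhang et al., 2024b). These methods are not step-size rules. The order of the bound in Theorem 5.7 is known for them; the point of that theorem is that decay is all a displacement rule lacks.

For bounded gradients in one dimension, achievable guarantees are characterized by an expectation over a simple random walk (Cover, 1965; McMahan & Abernethy, 2013). More generally, regret bounds are dual to martingale inequalities (Foster et al., 2018). The exponential in our test reflects the known exponential tails of martingales with bounded square function (Stolyarov et al., 2022). This duality does not show that gradient descent attains the optimum, and it gives no lower bound specific to step-size rules.

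Our main lemma is a discrete, vector-valued counterpart of identities for Azéma–Yor processes (Carraro et al., 2012). It is also related to pathwise Doob inequalities (Acciaio et al., 2013). Dawid et al. (2011) give an integral test for insuring a running maximum. Our lower bounds adapt the orthogonal adversary of Abernethy et al. (2008) and the max function of Nemirovsky & Yudin (1983). Shrinking toward the initial point is a known remedy for varying step sizes on unbounded domains (Fang et al., 2022; Jacobsen & Cutkosky, 2022).

## 3 Preliminaries

The parameter vector consists of $n$ Euclidean blocks. A block may be a coordinate, a layer, or the whole vector. In round $t$, a deterministic algorithm chooses $w_t$ and then observes an arbitrary gradient $g_t$. We take $w_1=0$. For a comparator $w^\star$, define

$$d_i=\|w_i^\star\|,\qquad A_{t,i}=\sum_{s\le t}\|g_{s,i}\|^2,\qquad \delta^{\max}_{t,i}=\max_{s\le t}\|w_{s,i}\|,\qquad R_T=\sum_{t\le T}\langle g_t,w_t-w^\star\rangle .$$

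The quantity $R_T$ bounds the regret on convex losses with subgradients $g_t$, with equality for linear losses. We drop the index $i$ when there is one block.

A **step-size rule** is any algorithm of the form $w_{t+1,i}=w_{t,i}-\eta_{t,i}g_{t,i}$ with scalars $\eta_{t,i}\ge0$. These scalars may depend on the horizon and on everything observed in every block, including function values and the current gradient.

A **budget** for block $i$ is a known number $V_i>0$ with $A_{T,i}\le V_i$. It does not restrict the number of rounds.

A **profile** is a function $\psi(d)=\int_0^d p(s)\,ds$, where $p:(0,\infty)\to[0,\infty]$ is nondecreasing and not identically infinite. We write

$$K(\psi)=\int_0^\infty e^{-p(s)}\,ds,\qquad \psi^*(y)=\sup_{d\ge0}\{dy-\psi(d)\}=\int_0^\infty (y-p(s))_+\,ds. \tag{1}$$

## 4 Displacement Rules

### 4.1 From a regret profile to a step size

Given budgets and positive nondecreasing functions $\phi_i$, the **displacement rule** is

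$$w_{t+1,i}=w_{t,i}-\frac{\phi_i(\delta^{\max}_{t,i})}{\sqrt{V_i}}\,g_{t,i}. \tag{2}$$

The step size rises only when a block sets a displacement record. A block therefore travels outward with smaller steps than it uses to return, so the round trip earns negative linear loss. This gain pays for the cost of the larger steps.

To obtain $\phi$ from a profile with $K(\psi)<\infty$, let $h(a)$ be the length of the interval $\{s>0:p(s)\le a\}$. For $x\ge0$, set

$$\Phi(x)=\int_0^\infty e^{-a}\,h\big(x+a+\tfrac32\big)\,da,\qquad \rho(x)=\Phi(0)+\int_0^x\Phi(a)\,da .$$

Then define

$$\phi(r)=\Phi(0)\ \text{ for } r\le\Phi(0),\qquad \phi(\rho(x))=\Phi(x)\ \text{ for }x\ge0. \tag{3}$$

Appendix B checks that $\phi$ is well defined.

### 4.2 Extension to running second moments

Without budgets, the normalizer must grow during the run. A displacement reached with small gradients may then become expensive to undo. Algorithm 1 therefore shrinks the iterate and the stored displacement together. The choice $\beta_2=1$ gives AdaGrad's accumulator, and $\beta_2<1$ gives an unnormalized moving average.

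**Algorithm 1** Displacement rule with decay, run separately on each block

> **Input:** $\eta>0$, $r_0>0$, a bound $G$ on the gradient norms, $\beta_2\le1$
>
> $\lambda\leftarrow2+\eta^2$, $\ v_0\leftarrow4\lambda G^2$, $\ w_1\leftarrow0$, $\ r_1\leftarrow r_0$
>
> **for** $t=1,2,\dots$ **do**
>
> $\quad v_t\leftarrow\beta_2v_{t-1}+(1-\beta_2)v_0+\|g_t\|^2$
>
> $\quad \sigma_t\leftarrow1-\lambda\,(1-\beta_2v_{t-1}/v_t)$
>
> $\quad w_{t+1}\leftarrow\sigma_t\,\big(w_t-\eta\, r_t\, g_t/\sqrt{v_t}\big)$
>
> $\quad r_{t+1}\leftarrow\max\{r_0,\ \sigma_tr_t,\ \|w_{t+1}\|\}$
>
> **end for**

## 5 Theoretical Results

**Theorem 5.1 (Achievability).** *Let $\psi_1,\dots,\psi_n$ be profiles with $K(\psi_i)<\infty$, and define each $\phi_i$ by (3). For every gradient sequence within the budgets and every $w^\star$, rule (2) satisfies*

$$R_T\le\sum_i\sqrt{V_i}\,\big(\psi_i(d_i)+e\,K(\psi_i)\big).$$

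**Theorem 5.2 (Converse).**

*(a) Suppose any online algorithm guarantees $R_T\le\epsilon+\sum_i\sqrt{V_i}\,\psi_i(d_i)$ for every finite gradient sequence within the budgets and every $w^\star$. Then*

$$\epsilon\ge e^{-1}\sum_i\sqrt{V_i}\,K(\psi_i).$$

*(b) Consider one block of dimension at least two. Suppose that, for each $T$, some step-size rule guarantees $R_T\le\sqrt T(\psi(d)+\epsilon_T)$ for every $w^\star$ whenever all $\|g_t\|\le1$. Then $\liminf_T\epsilon_T\ge e^{-1}K(\psi)$.*

Appendices A–C give the proofs. The two theorems match exactly in their dependence on the distances. They differ only by a factor $e^2$ in the additive term.

For example, take $p(s)=\log(1+s/r_0)+(1+\alpha)\log\log(e+s/r_0)$ with $\alpha\ge0$. Then $K(\psi)$ is finite exactly when $\alpha>0$. This determines the coefficients of both the logarithm and the iterated logarithm in the optimal regret. A profile of order $d\sqrt{\log d}$ has $K(\psi)=\infty$, so part (b) shows that step-size rules cannot match coin betting.

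**Corollary 5.3 (Displacement suffices).** *Fix one block, a budget $V$, and any online algorithm. Let $\Psi(d)$ be its worst-case regret against comparators of norm at most $d$, and assume $\Psi(d)<\infty$ for some $d>0$. Then a single displacement rule has regret at most $\Psi(d)+(e^2-1)\Psi(0)$ at every distance $d$.*

**How good are the factors used in practice?** DoG uses $S(r)=\max\{r_0,r\}$. The DA-AdaGrad factor $\eta\sqrt{1+\gamma r^2}$ equals $cS(r)$ with $S(r)=\sqrt{r_0^2+r^2}$, $c=\eta\sqrt\gamma$, and $r_0=\gamma^{-1/2}$. We use the convention $0\log0=0$.

**Corollary 5.4.** *For either choice of $S$ and any $0<c<1$, rule (2) with $\phi_i=cS$ satisfies, within the budgets,*

$$R_T+\frac{1-c^2}{4c}\sum_i\sqrt{V_i}\,S(\delta^{\max}_{T+1,i})\le\frac1c\sum_i\sqrt{V_i}\left(r_0+d_i\log\frac{7d_i}{(1-c^2)r_0}\right).$$

As $c\uparrow1$, the coefficient of $d_i\log d_i$ approaches the optimal value $1$. The corollary also singles out $\eta\sqrt\gamma$ as the main tuning parameter. In Table 7 of Anonymous (2027), the selected $\gamma$ varies by a factor of 100 while $\eta\sqrt\gamma$ stays between $0.28$ and $0.44$. Those runs use a running accumulator, so this agreement is only suggestive.

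**Corollary 5.5 (Last iterate of SGD).** *Let $f$ be convex with minimizer $w^\star$. Let $g_t$ be a conditionally unbiased stochastic subgradient at $x_t$, with $\|g_{t,i}\|\le G_i$. Fix $\alpha\in(0,1)$ and put $\iota=\log(2n/\alpha)$. Generate $w_t$ as in Corollary 5.4 with $V_i=G_i^2T$ and $c=1/(24\sqrt\iota)$. Starting from $x_1=0$, set*

$$x_{t+1,i}=x_{t,i}-\Big(1-\frac tT\Big)\frac{c\,S(\delta^{\max}_{t,i})}{G_i\sqrt T}\,g_{t,i}.$$

*With probability at least $1-\alpha$,*

$$f(x_T)-f(w^\star)+3\sqrt{\frac\iota T}\sum_iG_i\,\delta^{\max}_{T+1,i}\le24\sqrt{\frac\iota T}\sum_iG_i\Big(r_0+d_i\log\frac{8d_i}{r_0}\Big).$$

Here $x_t$ follows plain SGD, with no averaging or restarts. The unannealed sequence $w_t$ only sets its step sizes. Dropping the objective gap gives

$$\sum_iG_i\,\delta^{\max}_{T+1,i}\le8\sum_iG_i\Big(r_0+d_i\log\frac{8d_i}{r_0}\Big).$$

Thus the true distances control the displacements in aggregate. Appendix D proves both corollaries.

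**What if the budgets are unknown?** In that case step sizes alone are not enough.

**Theorem 5.6 (Failure of layerwise step-size rules).** *Fix $T$ and any step-size rule on two blocks of dimension $T$. There are a convex 1-Lipschitz function $f$, a minimizer $w^\star$, and an exact subgradient oracle with the following properties.*

1. *One block has $d_i=0$. The other has $d_i=1$ and subgradients of norm at most $1/(2\sqrt T)$ everywhere. Hence $\sum_id_i\sqrt{A_{T,i}}\le\frac12$ on every trajectory.*
2. *Every $w$ in the convex hull of $w_1,\dots,w_T$ has $f(w)-f(w^\star)\ge1/(12\sqrt T)$.*

Regret $\sum_id_i\sqrt{A_{T,i}}$ would give error at most $1/(2T)$. No choice of statistic closes this gap, including displacement from a moving anchor. Decay closes it up to a logarithm.

**Theorem 5.7 (Decay suffices).** *Suppose $\|g_{t,i}\|\le G$ and $1-\frac1{4\lambda}\le\beta_2\le1$. For every $T$ and $w^\star$, Algorithm 1 satisfies*

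$$\sum_{t\le T}\beta_2^{(T-t)/2}\langle g_t,w_t-w^\star\rangle\le\sum_i\frac{\sqrt{v_{T,i}}}{\eta}\left[\lambda(r_0+7d_i)+\frac32d_i\log\Big(1+\frac{3d_i}{r_0}\Big)\right].$$

For $\beta_2=1$, the left side is $R_T$ and $v_{T,i}=4\lambda G^2+A_{T,i}$. With $\eta=G=1$ and $r_0=T^{-1/2}$, the averaged iterate has error $O(\log T/T)$ on the problems of Theorem 5.6. For any $D\ge\max_id_i$, the choice $\eta^2=L:=\log(e+D/r_0)$ gives

$$R_T=O\Big(\sum_i(r_0+d_i)\big(\sqrt{A_{T,i}L}+GL\big)\Big).$$

For $\beta_2<1$ and a stationary second moment, the weights and the stored displacement decay at rate $(2+\eta^2)(1-\beta_2)$. This is a sufficient relation between displacement memory, gradient averaging, and learning rate. Appendix E proves both theorems.

## 6 Conclusion

Given gradient budgets, the largest displacement attains every achievable dependence on distance. Under bounded gradients, it remains optimal among step-size rules in dimension at least two. Without budgets, layerwise adaptation requires movement outside the current gradient direction, and decay supplies it.

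Our upper bounds use either a fixed normalizer or decay, so they do not cover DA-AdaGrad or layerwise DoG exactly as published. Theorem 5.6 uses high-dimensional layers and does not cover single-coordinate blocks or momentum. The best additive constant in Theorem 5.1 is not determined here.

## A Pathwise Bounds for Displacement Rules

Regret is a sum over blocks, so each upper bound can be proved for one block. Dividing the gradients by $\sqrt V$ reduces rule (2) to the case $V=1$. Define

$$\theta=\Big\|\sum_tg_t\Big\|,\qquad W=-\sum_t\langle g_t,w_t\rangle,\qquad\text{so that}\qquad R_T\le d\theta-W. \tag{4}$$

**Lemma A.1.** *Let $\phi$ be positive, nondecreasing, and $c$-Lipschitz on $[0,\infty)$. Suppose $w_{t+1}=w_t-\phi(\delta_t^{\max})g_t$ and $\sum_t\|g_t\|^2\le1$. With $r=\delta^{\max}_{T+1}$ and $\omega=\|w_{T+1}\|$,*

$$\theta\le\int_0^r\frac{da}{\phi(a)}-\frac{r-\omega}{\phi(r)}+\frac c2, \tag{5}$$

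$$W\ge\int_0^r\frac{a\,da}{\phi(a)}-\frac{r^2-\omega^2}{2\phi(r)}-\frac{\phi(r)}2. \tag{6}$$

*Proof.* Write $r_t=\delta_t^{\max}$, $\phi_t=\phi(r_t)$, and $\mu_t=1/\phi_t-1/\phi_{t+1}\ge0$. Any scalar or vector sequence with $b_1=0$ satisfies

$$\sum_{t\le T}\frac{b_{t+1}-b_t}{\phi_t}=\frac{b_{T+1}}{\phi_{T+1}}+\sum_{t\le T}\mu_tb_{t+1}. \tag{7}$$

If $\mu_t>0$, then $r_{t+1}>r_t$, and hence $\|w_{t+1}\|=r_{t+1}$.

Apply (7) to $w_t$, take norms, and then apply (7) to $r_t$. This gives

$$\theta\le\frac\omega{\phi(r)}+\sum_t\mu_tr_{t+1}=\sum_t\frac{r_{t+1}-r_t}{\phi_t}-\frac{r-\omega}{\phi(r)}.$$

Since $r_{t+1}-r_t\le\phi_t\|g_t\|$,

$$\int_{r_t}^{r_{t+1}}\Big(\frac1{\phi_t}-\frac1{\phi(a)}\Big)da\le\frac{c\,(r_{t+1}-r_t)^2}{2\phi_t^2}\le\frac c2\|g_t\|^2.$$

Summing over $t$ proves (5).

For (6), the update gives

$$-\langle g_t,w_t\rangle=\frac{\|w_{t+1}\|^2-\|w_t\|^2}{2\phi_t}-\frac{\phi_t}2\|g_t\|^2 .$$

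Applying (7) to $\|w_t\|^2$ and to $r_t^2$ yields

$$W=\sum_t\frac{r_{t+1}^2-r_t^2}{2\phi_t}-\frac{r^2-\omega^2}{2\phi(r)}-\sum_t\frac{\phi_t}2\|g_t\|^2.$$

Because $\phi$ is nondecreasing, the first sum is at least $\int_0^ra\,da/\phi(a)$ and the last is at most $\phi(r)/2$. □

## B Proof of Theorem 5.1

**The step size is well defined.** By Fubini's theorem, $\int_0^\infty e^{-a}h(a)\,da=K(\psi)\in(0,\infty)$. Hence $\Phi$ is finite and positive. Put $k(x)=h(x+\frac32)$ for $x\ge0$ and $k(x)=0$ for $x<0$. The function $k$ is nondecreasing on $\mathbb R$.

Let $E$ be an exponential random variable with mean one. Then $\Phi(x)=\mathbb E\,k(x+E)$. Thus $\Phi$ is nondecreasing and locally Lipschitz, with $\Phi'=\Phi-k$ almost everywhere. The function $\rho$ is an increasing bijection from $[0,\infty)$ onto $[r_0,\infty)$, where in this proof $r_0=\Phi(0)$. Since $0\le\Phi'\le\Phi=\rho'$, the function $\phi$ is nondecreasing and 1-Lipschitz.

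Define $D(x)=\int_0^x(x-a)k(a)\,da$ for $x\ge0$ and $D(x)=0$ for $x<0$. Integrating $\rho'-\Phi'=k$ gives

$$\rho=\Phi+D'\quad\text{on }[0,\infty). \tag{8}$$

**Applying Lemma A.1.** The function $\phi$ is constant on $[0,r_0]$. The right sides of (5) and (6) are therefore unchanged if we replace $r$ by $\max\{r,r_0\}$. After this replacement, write $r=\rho(x)$ with $x\ge0$. A change of variables and (8) give

$$\int_0^r\frac{da}{\phi(a)}=1+x,\qquad \int_0^r\frac{a\,da}{\phi(a)}=\frac{r_0}2+\int_0^x\rho=D(x)+r-\frac{r_0}2.$$

Let $s=1-(r-\omega)/\Phi(x)$, so that $s\le1$. Substitute $\omega=r-(1-s)\Phi(x)$ into (5) and (6) and use (8). This gives

$$\theta\le x+s+\tfrac12,\qquad W\ge D(x)+sD'(x)+\tfrac12s^2\Phi(x)-\tfrac12r_0. \tag{9}$$

Let $U$ have density $2(1-u)$ on $[0,1]$. Taylor's formula reads

$$D(x+s)=D(x)+sD'(x)+\tfrac12s^2\,\mathbb E\,k(x+sU).$$

We have $sU\le U$ and $\Pr(U>a)=(1-a)_+^2\le e^{-a}$ for $a\ge0$. Since $k$ is nondecreasing, $\mathbb E\,k(x+sU)\le\mathbb E\,k(x+E)=\Phi(x)$. As $D$ is nondecreasing, (9) implies

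$$W\ge D(\theta-\tfrac12)-\tfrac12r_0. \tag{10}$$

**Returning to the profile.** For $a\ge1$, we have $D'(a)\ge k(a-1)=h(a+\frac12)$. By (1), $\psi^*(y)=\int_0^yh$ for $y\ge0$. Integrating over $a\in[1,\theta-\frac12]$ gives

$$D(\theta-\tfrac12)\ge\psi^*(\theta)-\psi^*(\tfrac32)$$

when $\theta\ge\frac32$. For smaller $\theta$ this is immediate, because the right side is nonpositive. By (4), (10), and the definition of $\psi^*$,

$$R_T\le\psi(d)+\psi^*(\tfrac32)+\tfrac12r_0 .$$

Finally, Fubini's theorem gives $\psi^*(\frac32)+\frac12r_0=\int_0^\infty m(p(a))\,da$, where

$$m(y)=(\tfrac32-y)_++\tfrac12\min\{1,e^{3/2-y}\}.$$

For $y\le\frac32$, we have $m(y)=2-y\le e^{1-y}$. For $y>\frac32$, the same bound holds because $\sqrt e<2$. The integral is therefore at most $eK(\psi)$. □

## C Proofs of the Converse and of Corollary 5.3

### C.1 A random gradient sequence

Fix $T$. Define a random $N\in\{0,\dots,T\}$ by

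$$\Pr(N=j\mid N\ge j)=q_j:=\frac1{1+\sqrt{T-j}} .$$

For $1\le t\le T$, set $\zeta_t=-1$ if $t\le N$, $\zeta_t=\sqrt{T-N}$ if $t=N+1$, and $\zeta_t=0$ otherwise. Then $\sum_t\zeta_t^2=T$. Since $q_j\sqrt{T-j}=1-q_j$, the $\zeta_t$ are martingale differences. Let

$$\Theta_T=-\frac1{\sqrt T}\sum_t\zeta_t=\frac{N-\sqrt{T-N}}{\sqrt T}.$$

For fixed $x\ge0$, we have $\Pr(N\ge\lfloor x\sqrt T\rfloor)=\prod_{j<\lfloor x\sqrt T\rfloor}(1-q_j)\to e^{-x}$. Hence $\Theta_T$ converges in distribution to $E-1$. The function $\psi^*$ is nonnegative and lower semicontinuous, so the portmanteau theorem and (1) give

$$\liminf_T\mathbb E\,\psi^*(\Theta_T)\ge\int_0^\infty\mathbb E\,(E-1-p(s))_+\,ds=e^{-1}K(\psi). \tag{11}$$

### C.2 Arbitrary algorithms

*Proof of Theorem 5.2(a).* Choose a unit vector $u_i$ in each block, and set $g_{t,i}=\sqrt{V_i/T}\,\zeta_tu_i$. Every realization is within the budgets. Apply the assumed guarantee with $w_i^\star=d_iu_i$ and take the supremum over all $d_i\ge0$ with $\psi_i(d_i)<\infty$:

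$$\sum_t\langle g_t,w_t\rangle+\sum_i\sqrt{V_i}\,\psi_i^*(\Theta_T)\le\epsilon .$$

The first sum has expectation zero. Taking expectations and applying (11) proves the claim. □

### C.3 Step-size rules

The preceding sequence contains one large gradient. Against a step-size rule, unit gradients can cause the same regret.

**Lemma C.1.** *Suppose a step-size rule on one block of dimension at least two is at $w$, after any history. For every $w^\star$ and integer $m\ge0$, there are $m$ further unit gradients on which it incurs regret at least $\sqrt m\,\|w-w^\star\|$.*

*Proof.* We use induction on $m$; the case $m=0$ is trivial. Put $\ell=\|w-w^\star\|$ and choose a unit vector $g$ with $\langle g,w-w^\star\rangle=\ell/\sqrt m$. The next iterate lies on the line $w+\mathbb Rg$, whose distance from $w^\star$ is $\ell\sqrt{1-1/m}$. By induction, the total regret is at least

$$\frac\ell{\sqrt m}+\sqrt{m-1}\;\ell\sqrt{1-\frac1m}=\ell\sqrt m.\qquad\square$$

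*Proof of Theorem 5.2(b).* Fix a unit vector $u$. On the constant gradient sequence $-u$, the iterates have the form $w_t=b_tu$ for deterministic numbers $b_t$. Fix $j\le T$ and $w^\star=du$ with $d\ge0$. Play $-u$ for $j$ rounds and then apply Lemma C.1 for the remaining rounds. The assumed guarantee gives

$$jd-\sum_{t\le j}b_t+(b_{j+1}-d)\sqrt{T-j}\le\sqrt T(\psi(d)+\epsilon_T).$$

This holds for every $j$ and $d$. Subtract $\sqrt T\psi(d)$, take the supremum over $d$, and set $j=N$:

$$\sum_tb_t\zeta_t+\sqrt T\,\psi^*(\Theta_T)\le\sqrt T\,\epsilon_T.$$

The first sum has expectation zero, so (11) completes the proof. □

*Proof of Corollary 5.3.* The function $\Psi(d)$ is the supremum of $d\theta-W$ over gradient sequences within the budget. It is therefore convex, nondecreasing, and lower semicontinuous. Thus $\psi=(\Psi-\Psi(0))/\sqrt V$ is a profile. Theorem 5.2(a) gives $\sqrt VK(\psi)\le e\Psi(0)$. Theorem 5.1 then gives regret at most $\Psi(d)-\Psi(0)+e^2\Psi(0)$. □

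## D Explicit Factors and Stochastic Optimization

*Proof of Corollary 5.4.* Both choices of $S$ are nondecreasing and 1-Lipschitz, and satisfy $S(r)\ge r$. Direct integration gives

$$\int_0^r\frac{da}{S(a)}\le1+\log\frac{S(r)}{r_0},\qquad\int_0^r\frac{a\,da}{S(a)}\ge S(r)-r_0.$$

Write $S=S(\delta^{\max}_{T+1})$ and $\kappa=(1-c^2)/4$. Lemma A.1 yields

$$c\,\theta\le\tfrac32+\log(S/r_0),\qquad c\,W\ge2\kappa S-r_0.$$

Maximizing over $S>0$ shows that $d\log(S/r_0)-\kappa S\le d\log(d/(\kappa r_0))-d$. By (4),

$$cR_T+\kappa S\le r_0+d\log\frac{\sqrt e\,d}{\kappa r_0}.$$

The claim follows from $4\sqrt e<7$. □

*Proof of Corollary 5.5.* We first use the last-iterate reduction of Zamani & Glineur (2023) and Defazio et al. (2023). Let $\bar g_t\in\partial f(x_t)$ be the conditional mean of $g_t$. Put $\Delta_t=f(x_t)-f(w^\star)$ and $b_t=T/(T-t+1)$. For $t<T$, we have $w_{t+1}-w_t=b_{t+1}(x_{t+1}-x_t)$. By induction,

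$$w_t-w^\star=(x_t-w^\star)+\sum_{s<t}(b_{s+1}-b_s)(x_t-x_s).$$

Convexity therefore gives

$$\langle\bar g_t,w_t-w^\star\rangle\ge b_t\Delta_t-\sum_{s<t}(b_{s+1}-b_s)\Delta_s .$$

Sum over $t\le T$. For $s<T$, the coefficient of $\Delta_s$ is $(T-s+1)b_s-(T-s)b_{s+1}=0$. Hence

$$T\Delta_T\le R_T+\sum_t\langle\bar g_t-g_t,w_t-w^\star\rangle. \tag{12}$$

We bound the noise by normalizing with the running maximum, as in Ivgi et al. (2023). Let $S_{t,i}=S(\delta_{t,i}^{\max})$ and

$$\xi_{t,i}=\frac{\langle\bar g_{t,i}-g_{t,i},\,w_{t,i}-w_i^\star\rangle}{S_{t,i}+d_i}.$$

Given the past, $\xi_{t,i}$ has mean zero and lies in an interval of length $2G_i$. By the maximal Azuma–Hoeffding inequality and a union bound, with probability at least $1-\alpha$,

$$\max_{t\le T}\Big|\sum_{s\le t}\xi_{s,i}\Big|\le\sqrt{2\iota V_i}\qquad\text{for all }i.$$

The weights $S_{t,i}+d_i$ are nondecreasing. Summation by parts bounds the last term of (12) by $\sum_i\sqrt{8\iota V_i}\,(S_{T+1,i}+d_i)$.

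Now apply Corollary 5.4 in (12). Since $\iota\ge\log2$, our choice of $c$ satisfies

$$\frac{1-c^2}{4c}-\sqrt{8\iota}\ge3\sqrt\iota,\qquad\sqrt{8\iota}\le\frac1{8c},\qquad\frac{7e^{1/8}}{1-c^2}\le8.$$

Using $S_{T+1,i}\ge\delta^{\max}_{T+1,i}$ and dividing by $T$ proves the result. □

## E Proofs for Unknown Budgets

### E.1 Proof of Theorem 5.6

For $x,y\in\mathbb R^T$, let $\bar x$ and $\bar y$ be the means of their coordinates. Define

$$F(x,y)=\max\Big\{3-\bar x-\bar y,\ \ 2\max_jy_j-\bar y,\ \ 0\Big\}.$$

This function is convex and 2-Lipschitz, with minimum zero at $(3\cdot\mathbf 1,0)$. Whenever the second term is maximal, the oracle returns $(0,\,2e_j-\mathbf 1/T)$ for the smallest maximizing index $j$. We call this index *selected*. Otherwise it returns the gradient of another maximal term.

The function in the theorem is $f(w)=F(3\sqrt T\,w)/(6\sqrt T)$, possibly with the blocks exchanged. It is 1-Lipschitz and has the first stated property. Rescaling preserves the class of step-size rules, so it suffices to prove $F\ge\frac12$ on the convex hull of the iterates.

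**Choosing the instance.** Run the rule on the affine function $3-\bar x-\bar y$. Its iterates are $(a_t\mathbf 1,b_t\mathbf 1)$ with $a_t,b_t\ge0$. Let $\tau$ be the first $t\le T$ with $\max\{a_t+2b_t,\,2a_t+b_t\}\ge3$, or $T+1$ if there is none.

For $t<\tau$, we have $3-a_t-b_t>\max\{a_t,b_t\}$. Thus $F$ and its exchanged version both agree with the affine function near these iterates, and both produce the same run up to time $\tau$. If $\tau\le T$, symmetry lets us assume $b_\tau\ge a_\tau$, so that $a_\tau+2b_\tau\ge3$. We use $F$ in this case and also when $\tau=T+1$.

**The run after time $\tau$.** We claim that, for $\tau\le t\le T$, we have $x_t=a_\tau\mathbf 1$, and every coordinate of $y_t$ not yet selected equals $\max_jy_{t,j}\ge b_\tau$. Such coordinates exist, because at most $T-1$ steps precede $w_T$.

The claim holds at time $\tau$. If it holds at time $t$, then $2\max_jy_{t,j}\ge3-a_\tau$ and $2\max_jy_{t,j}-\bar y_t\ge0$. So the second term of $F$ is maximal. The next step leaves $x$ unchanged, raises all coordinates of $y$ by the same nonnegative amount, and then lowers the selected coordinate. This preserves the claim.

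**The convex hull.** Let $j^*$ be an index not selected in the first $T-1$ steps. Every iterate up to time $T$ satisfies

$$\bar y\le y_{j^*},\qquad\bar x\le\tfrac32+y_{j^*}.$$

The second inequality uses $a_t<\frac32$ before time $\tau$ and $a_\tau\le b_\tau$ afterward. Both inequalities extend to the convex hull. On that set,

$$F(x,y)\ge\max\{\tfrac32-2y_{j^*},\ y_{j^*}\}\ge\tfrac12.\qquad\square$$

### E.2 Proof of Theorem 5.7

Consider one block. As in Zhang et al. (2024a), replace $g_t$ by $\beta_2^{-t/2}g_t$, and set $a_t=\beta_2^{-t/2}\sqrt{v_t}$. The normalized gradient in the update is then $g_t/a_t$. With $z_t=1-a_{t-1}^2/a_t^2$, we have $\sigma_t=1-\lambda z_t$. Since $v_t\ge v_0$, the assumptions give

$$\frac{\|g_t\|^2}{a_t^2}\le z_t\le\frac1{2\lambda},\qquad a_t-a_{t-1}\le a_tz_t\le2(a_t-a_{t-1}). \tag{13}$$

In particular, $a_t$ is nondecreasing, $\sigma_t\in[\frac12,1]$, and $\sum_ta_tz_t\le2a_T$. Define $\theta$ and $W$ by (4) for the rescaled gradients.

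**A lower bound on $W$.** Let $H(w,r)=\|w\|^2/(2r)+r/2$ and $H_t=H(w_t,r_t)$. Since $\|w_t\|\le r_t$, we have $r_t/2\le H_t\le r_t$. Put

$$\tilde w=w_t-\eta r_tg_t/a_t,\qquad\tilde r=\max\{r_t,\|\tilde w\|\},\qquad\tilde H=H(\tilde w,\tilde r).$$

The value $\tilde r$ minimizes $H(\tilde w,\cdot)$ on $[r_t,\infty)$. Therefore

$$\tilde H\le H(\tilde w,r_t)\le H_t-\frac\eta{a_t}\langle g_t,w_t\rangle+\frac{\eta^2}2z_tr_t .$$

Next, $w_{t+1}=\sigma_t\tilde w$ and $r_{t+1}=\max\{r_0,\sigma_t\tilde r\}$, so $0\le r_{t+1}-\sigma_t\tilde r\le(1-\sigma_t)r_0$. Using the homogeneity of $H$ and $\tilde H\ge r_t/2$,

$$H_{t+1}\le\sigma_t\tilde H+\tfrac12\lambda z_tr_0\le\tilde H-\tfrac12\lambda z_t(r_t-r_0).$$

Because $\lambda=2+\eta^2$, the last two displays give

$$\frac\eta{a_t}\langle g_t,w_t\rangle\le H_t-H_{t+1}-z_tr_t+\tfrac12\lambda z_tr_0.$$

By (13), $a_tH_t-a_tz_tr_t\le a_{t-1}H_t$. Multiplying by $a_t$ and summing yields

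$$-\eta W\le a_0H_1-a_TH_{T+1}+\lambda r_0a_T\le a_T\Big[\lambda r_0-\tfrac12(r_{T+1}-r_0)\Big]. \tag{14}$$

**An upper bound on $\theta$.** Let $u_t=w_t/r_t$, $\ell_t=\log(r_t/r_0)\ge0$, and $q_t=r_{t+1}/(\sigma_tr_t)$. Then $\|u_t\|\le1$ and

$$-\eta g_t=a_t(u_{t+1}-u_t)+a_t(q_t-1)u_{t+1}.$$

We have $1\le q_t\le\max\{1/\sigma_t,\,1+\eta\sqrt{z_t}\}\le2$. Since $\log(1/\sigma_t)\le2\lambda z_t$,

$$q_t-1\le\tfrac32\log q_t\le\tfrac32(\ell_{t+1}-\ell_t)+3\lambda z_t.$$

Summation by parts gives $\|\sum_ta_t(u_{t+1}-u_t)\|\le2a_T$ and $\sum_ta_t(\ell_{t+1}-\ell_t)\le a_T\ell_{T+1}$. As $\lambda\ge2$,

$$\eta\theta\le a_T\Big[7\lambda+\tfrac32\log\frac{r_{T+1}}{r_0}\Big]. \tag{15}$$

**Combining the bounds.** On $r\ge r_0$, the function $\frac32d\log(r/r_0)-\frac12(r-r_0)$ is maximized at $r=\max\{r_0,3d\}$. Its maximum is at most $\frac32d\log(1+3d/r_0)$. Thus (14) and (15) give

$$d\theta-W\le\frac{a_T}\eta\Big[\lambda(r_0+7d)+\tfrac32d\log\Big(1+\frac{3d}{r_0}\Big)\Big].$$

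Multiplying by $\beta_2^{T/2}$ and summing over blocks proves the theorem. □
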